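# Exact Limits of Iterated Empirical Risk Minimization, with Applications to Label Noise and Data Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning, reweighting and relabeling schemes fit several convex models to one dataset, building each loss from the predictions of earlier fits. We determine how accurate such a procedure can be. For Gaussian single-index models and symmetric two-cluster mixtures with $n\sim\alpha d$ samples, we find, for every $T$, the exact optimal error over all procedures with $T$ convex fits. The losses, the penalties and the feedback between stages are arbitrary. The optimum is given by the $T$-th iterate of an explicit scalar map, and it is approached by greedily chosen ridge-regularized fits. Either one fit already reaches the accuracy of Bayes approximate message passing, or every further fit strictly helps and no finite number reaches it. For halfspaces with random label flips, the optimal excess error is of order $\alpha^{-(1-2^{-T})}$. Least squares with data pruning attains this order, so pruning beats the best-tuned convex fit on the full dataset by a power of $\alpha$.

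## 1 Introduction

Consider $n$ samples $x_i\in\mathbb R^d$, the rows of a matrix $X$, with labels $y_i$. An *iterated empirical risk minimization* (ERM) fits $T$ models to this one dataset:
$$w_t=\arg\min_w\ \frac1n\sum_{i=1}^n\ell_t\big(\langle w,x_i\rangle;\ \langle w_1,x_i\rangle,\dots,\langle w_{t-1},x_i\rangle,y_i,\varepsilon_i\big)+\frac12|w|^2. \tag{1}$$
Each $\ell_t$ is convex in its first argument, and the $\varepsilon_i$ are independent auxiliary random variables. Several common methods have this form:

- Data pruning multiplies a loss by an indicator computed from earlier predictions.
- Retraining and self-distillation replace the labels by functions of those predictions.
- Iterative reweighting replaces a nonconvex loss by a sequence of convex ones.

Cui and Lu [1] computed the limiting test error of a given two-stage procedure when $n\asymp d$. State evolutions for given longer sequences of convex programs appear in [2, 3]. These results evaluate a procedure once it has been chosen. They leave open which procedure is best, and whether the gains from refitting survive a better choice of the first fit. For pruning, the latter question is raised at the end of [1].

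Optimality has been studied for two narrower classes. For a single fit, optimal losses are derived under log-concavity conditions in [4–7], and lower bounds for convex penalties in [8, 9]. In fixed dimension, the optimal convex loss comes from projecting the score onto decreasing functions [10]. Among first-order methods, Bayes approximate message passing (AMP) is optimal at every iteration [11, 12]; see [13] for its use in retraining. Neither theory determines what $T$ fits can do. One fit can replace an unbounded number of first-order steps, and a poor early fit might be the best preparation for later ones.

Our **main technical contribution** is the exact optimal accuracy of $T$-stage procedures, for every $T$ (Theorem 2.1). The bound covers nonseparable and nonsmooth losses, all convex penalties and constraints, and any measurable feedback. Procedures of the form (1) come arbitrarily close to it.

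**Instantiation for label noise —** The formula shows when refitting helps, and by how much. Our **main findings** are:

- **One fit or infinitely many.** Either a single fit reaches the Bayes-AMP accuracy, or the optimal accuracy increases strictly with $T$ and reaches it only in the limit.
- **A scaling law in the number of fits.** For halfspaces with flipped labels, the optimal excess error has order $\alpha^{-1/2},\alpha^{-3/4},\alpha^{-7/8},\dots$ after $1,2,3,\dots$ fits.
- **The gain from pruning survives optimal tuning.** Pruned least squares attains each of these exponents. With a log-concave likelihood, no pruning scheme improves on the best single fit.

Section 2 states the general result, and Section 3 applies it to label noise. The proofs are in the appendices.

## 2 High-dimensional limits of iterated ERMs

### 2.1 Setting

**Data distribution —** Let $\beta\in\mathbb R^d$ be a unit vector, let $(z_i,y_i)$ be i.i.d. with a fixed law $\mathsf P$ on $\mathbb R^2$, and set
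$$x_i=z_i\beta+(I-\beta\beta^\top)g_i,$$
with independent $g_i\sim\mathcal N(0,I_d)$. A standard Gaussian $z$ gives a single-index model. A mixture $z\sim\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$ gives two clusters centered at $\pm\mu\beta$. We take $n/d\to\alpha\in(0,\infty)$.

Write $\Lambda(z,y)$ for the density of $\mathsf P$ with respect to $\mathcal N(0,1)\otimes\mathsf P_y$. Appendix A lists three mild assumptions on $\mathsf P$. The test error of a linear classifier $w$ depends only on the angle $\angle(w,\beta)$, so we measure accuracy by this angle.

**Iterated ERMs —** At stage $t$, a *$T$-stage procedure* chooses closed proper convex functions $L_t$ on $\mathbb R^n$ and $R_t$ on $\mathbb R^d$. It receives
$$w_t\in\arg\min_w\ L_t(Xw)+R_t(w) \tag{2}$$
and the predictions $Xw_t$. We assume that a minimizer with finite value exists almost surely, and take the one of least norm.

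The choice of $(L_t,R_t)$ may depend on $n$, $d$, $\mathsf P$, all the labels, a random seed, and $(w_s,Xw_s)_{s<t}$. The output is a unit vector $\hat w$ computed from the same information after stage $T$. In particular, it may be any combination of the fits.

### 2.2 The optimal accuracy at every depth

Let $(z,y)\sim\mathsf P$, and let $B$ be an independent Brownian motion. For $a\ge0$ define
$$H_a=az+B_a,\qquad Z_a=z-B_a=(1+a)z-H_a,\qquad \mathcal F_a=\sigma\big(y,(H_s)_{s\le a}\big),$$
$$S_a=\mathbb E[Z_a\mid\mathcal F_a],\qquad I(a)=\mathbb E S_a^2,\qquad a_\star=\inf\{a\ge0:\alpha I(a)\le a\}.$$
One may think of $H_a$ as the leave-one-out prediction of an estimator with $\cot^2\angle(w,\beta)=a$. The state evolution of Bayes AMP is $a\mapsto\alpha I(a)$, and $a_\star$ is its limit from $a=0$. For generalized linear models with a unique fixed point, this is the Bayes-optimal accuracy [14].

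For $a<b$, let $\mathcal C_{a,b}\subset L^2$ be the closed convex cone of variables $\phi(H_b)$, where $\phi$ is an $\mathcal F_a$-measurable random **nonincreasing** function. Let $\Pi_{a,b}$ be the projection onto this cone. Conditionally on $\mathcal F_a$, it is a one-dimensional monotone regression. Define
$$J(a,b)=\inf_{\nu\ge0}\Big\{\alpha\,\mathbb E\big[\Pi_{a,b}(Z_b+\nu Z_a)\big]^2-(1+\nu)^2a\Big\}. \tag{3}$$

**Theorem 2.1.** *Assume (A1)–(A3). Then $a_\star<\infty$. For $a\in[0,a_\star)$, the equation*
$$b=a+J(a,b)$$
*has a unique solution $b=\Psi(a)>a$, and $\alpha I(a)\le\Psi(a)\le a_\star$. Put $\Psi(a_\star)=a_\star$, $a_0=0$ and $a_t=\Psi(a_{t-1})$. Fix $T\ge1$ and $\epsilon>0$.*

*(i) If $\beta$ is uniform on the sphere, every $T$-stage procedure satisfies, with probability tending to one,*
$$\langle\hat w,\beta\rangle^2\le\frac{a_T}{1+a_T}+\epsilon .$$

*(ii) If $a_\star>0$, there are losses $\ell_1,\dots,\ell_T$, independent of $n$ and $\beta$, whose iterates (1) satisfy, for every $\beta$ and with probability tending to one,*
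$$\cos\angle(w_t,\beta)\ge\sqrt{\frac{a_t}{1+a_t}}-\epsilon\qquad\text{for all }t\le T.$$

Part (ii) holds at all stages at once. Nothing is therefore gained by sacrificing an early fit.

Formula (3) has a simple reading. A first-order step may use any function of past predictions. A convex fit may also respond to its own prediction, but only monotonically. The multiplier $\nu$ enforces a second consequence of convexity, namely that a fit has at most $d$ effective degrees of freedom.

The proof of (i) compares the law of the whole trajectory with a model in which the samples are independent. It uses sequential Gaussian conditioning [15], the auxiliary function of Gordon's min–max theorem [16, 17], and a change of variables of Kac–Rice type. Orthogonalizing the iterates follows [12], and the monotone projection follows [10]. Optimality of the greedy choice is a separate coupling argument (Lemma B.3). For (ii), we locate the minimizers with a stationary AMP, as in [18].

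**Corollary 2.2.** *Suppose $a_\star>0$. If $S_{a_\star}$ is a nonincreasing function of $H_{a_\star}$ for almost every $y$, and $\mathbb E[zS_{a_\star}]\ge0$, then $a_1=a_\star$. Otherwise $a_1<a_2<\dots<a_\star$ and $a_T\to a_\star$.*

### 2.3 Special cases

Put $V=1/(1+a)$ and $\Lambda_V(\omega,y)=\mathbb E\,\Lambda(\omega+\sqrt V N,y)$, where $N$ is standard Gaussian. Bayes' rule gives
$$S_a=\partial_\omega\log\Lambda_V(\omega,y)\quad\text{at }\omega=VH_a. \tag{4}$$

**Single-index models —** Here $Z_a$ and $H_a$ are independent, so $\mathbb E[zS_a]=I(a)/(1+a)\ge0$. When $a_\star>0$, refitting is therefore useless exactly when $\Lambda_V(\cdot,y)$ is log-concave at $V=1/(1+a_\star)$. By Prékopa's theorem this includes logistic, probit and noiseless labels.

**Mixtures with flipped labels —** Let $y$ be the cluster sign, flipped with probability $\delta\in(0,\frac12)$. This is the second pruning example of [1]. By (4),
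$$S_a=\mu\tanh\Big(\frac{\mu H_a}{1+a}+\frac y2\log\frac{1-\delta}{\delta}\Big).$$
Hence $\mathbb E[Z_b+\nu Z_a\mid\mathcal F_b]$ increases with $H_b$, and its projection is its conditional mean $(1+\nu)S_a$. It follows that $\Psi(a)=\alpha I(a)$. In this model, solving a convex program is worth exactly one AMP step. The retraining rule of [13], derived there within AMP, is thus optimal among all $T$-stage procedures.

## 3 Applications to label noise

### 3.1 Setting

Let $x\sim\mathcal N(0,I_d)$, and let $y$ be $\operatorname{sign}\langle\beta,x\rangle$ flipped with probability $\delta\in(0,\frac12)$. The test error of $w$ exceeds $\delta$ by $(1-2\delta)\angle(w,\beta)/\pi$. By Theorem 2.1, the optimal excess error with $T$ fits is
$$\mathcal E_T(\alpha)=\frac{1-2\delta}{\pi}\operatorname{arccot}\sqrt{a_T}.$$

### 3.2 Related works on pruning and label noise

**Data pruning —** Training on a subset can outperform training on all the data when the loss and penalty are held fixed [19–21]. The same is shown in [1] when the pruning rule is learned from the data being pruned. We compare pruning with the best convex fit instead.

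**Convex losses and localization —** Label flips can defeat convex losses on suitable distributions [22]. Refitting near the current decision boundary is a known remedy [23]. For homogeneous Gaussian halfspaces, excess error $\epsilon$ is efficiently achievable with $\tilde O(d/\epsilon)$ samples [24], and order $d/\epsilon$ is needed even without noise [25]. The next result determines how many convex fits this rate requires.

### 3.3 A scaling law in the number of fits

Here $\Lambda_V(\cdot,y)$ is nonconstant and bounded below by a positive number, so it is not log-concave. By Corollary 2.2, every additional fit strictly helps. At large $\alpha$ it improves the exponent.

**Theorem 3.1.** *There are $c,C>0$, depending only on $\delta$, such that for all $\alpha\ge1$ and $T\ge1$,*
$$c\,\alpha^{-(1-2^{-T})}\le\mathcal E_T(\alpha)\le C\,\alpha^{-(1-2^{-T})}.$$

Thus $\log_2\log\alpha+O(1)$ fits are necessary and sufficient for excess error $O(1/\alpha)$.

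### 3.4 Data pruning

These exponents do not require the optimal losses. Split the data into $T$ equal folds. At stage $t$, keep each sample $x$ of fold $t$ with probability
$$\exp\Big(-\tfrac12(\sigma_{t-1}^{-2}-1)\,\langle w_{t-1},x\rangle^2/|w_{t-1}|^2\Big),$$
and fit ordinary least squares to the kept samples. We set $\sigma_0=1$, so the first stage keeps its whole fold. This selection rule is the soft localization of [26].

**Proposition 3.2.** *For every $T$ and all large $\alpha$, there are widths $\sigma_t$ for which $w_T$ has excess error at most $C_{T,\delta}\,\alpha^{-(1-2^{-T})}$ with probability tending to one.*

A single round of pruning therefore gives $O(\alpha^{-3/4})$. Every single convex fit, with any loss and penalty, has excess error at least $c\,\alpha^{-1/2}$.

## 4 Conclusions

We have determined the optimal accuracy of iterated convex ERM at every fixed depth. In single-index models, a log-concavity condition decides whether refitting can help at all. Under label flips, each new fit halves the gap to the optimal exponent.

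The limit $n,d\to\infty$ is taken before $T$ or $\alpha$ grows, and the optimal losses use knowledge of $\mathsf P$. The bound also applies to active learners that use only some of the labels, but we do not claim that it is sharp under a label budget.

## Appendix A. Notation and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\langle\cdot,\cdot\rangle$ for either inner product. The orthogonal projection onto $W$ is $P_W$, and $P_W^\perp=I-P_W$. Constants $c,C$ do not depend on $n$. All choices made by a procedure are measurable; for $L_t$ and $R_t$ this means that their Moreau envelopes are measurable.

We assume:

- **(A1)** All moments of $z$ are finite.
- **(A2)** The density $\Lambda$ exists, and $\mathbb E\log\Lambda(z,y)<\infty$.
- **(A3)** For independent $g\sim\mathcal N(0,1)$ and small $s>0$, the laws of $(\sqrt{1-s^2}\,z+sg,\,y)$ and $(z,y)$ are within $Cs^c$ in total variation.

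The examples named in Sections 2.3 and 3 satisfy these assumptions.

## Appendix B. The scalar recursion

Whenever needed, we add to $\mathcal F_0$ standard Gaussian variables independent of everything else. This changes neither $I$ nor $J$. We use the following facts.

- If $f$ depends on $B$ only up to time $a$, then $\langle f,Z_b\rangle=\langle f,Z_a\rangle$ for all $b\ge a$.
- For $b>0$, $\mathbb E[z\mid\mathcal F_b]$ is a function of $(y,H_b)$. Its derivative in $H_b$ is the conditional variance of $z$, which is positive by (A2).
- On bounded time intervals, the law of $(y,H)$ is absolutely continuous with respect to $\mathsf P_y$ times Wiener measure. So the completed filtration is continuous, and $I$ is continuous.

Under $\mathsf P$ and under $\mathcal N(0,1)\otimes\mathsf P_y$, the drifts of $H$ in its filtration differ by $S_a/(1+a)$. Girsanov's theorem and data processing give
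$$\frac12\int_0^\infty\frac{I(a)}{(1+a)^2}\,da\le\mathbb E\log\Lambda .$$
Hence $a_\star<\infty$, and $\alpha I(a_\star)=a_\star$.

For $b>a$, put $\tau=\sqrt{b-a}$, $N=(B_b-B_a)/\tau$ and $\psi_\nu=Z_b+\nu Z_a$. Then
$$H_b=H_a+\tau(\tau z+N),\qquad Z_b=Z_a-\tau N. \tag{5}$$

A *memory at level $a$* is a finite-dimensional subspace $\mathcal U\subset L^2(\mathcal F_a)$ with $\alpha\|P_{\mathcal U}Z_a\|^2=a$. One exists for each $a\le a_\star$. Take $\{0\}$ if $a=0$, and otherwise the span of $S_a$ plus a suitable multiple of independent noise.

**Lemma B.1.** *Let $a\le a_\star$ and $b>a$. For every memory $\mathcal U$ at level $a$,*
$$\sqrt{J(a,b)}=\max\big\{\sqrt\alpha\,\langle f,Z_b\rangle:\ f\in\mathcal C_{a,b}\cap\mathcal U^\perp,\ \|f\|\le1,\ \langle f,Z_a\rangle\ge0\big\}. \tag{6}$$
*Moreover, $\alpha I(a)-a\le J(a,b)\le\alpha I(b)-a$.*

*Proof.* The cone contains the subspace $L^2(\mathcal F_a)\supset\mathcal U$. So the projection of $\psi_\nu$ onto $\mathcal C_{a,b}\cap\mathcal U^\perp$ is
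$$f_\nu=\Pi_{a,b}\psi_\nu-(1+\nu)P_{\mathcal U}Z_a ,$$
and the expression in braces in (3) equals $\alpha\|f_\nu\|^2$. Now $\|f_\nu\|$ is the maximum of $\langle f,\psi_\nu\rangle$ over the unit ball of this smaller cone, which is convex and weakly compact. The minimax theorem gives (6).

Let $\Pi^0$ project onto the elements of $\mathcal C_{a,b}$ with zero mean given $\mathcal F_a$. Then
$$\alpha\|f_\nu\|^2=(1+\nu)^2(\alpha I(a)-a)+\alpha\|\Pi^0\psi_\nu\|^2. \tag{7}$$
This gives the lower bound. Taking $\nu=0$ in (3) gives the upper bound. ∎

**Lemma B.2.** *For $a<a_\star$, the function $J(a,b)$ is nondecreasing in $b$, and $J(a,b)/(b-a)$ is strictly decreasing in $b$. Also $J(a_\star,b)=0$.*

*Proof.* Let $a<b'<b$, and let $f$ be feasible in (6) for $b'$. Given $(\mathcal F_a,H_b,z)$, the variable $H_{b'}$ has a Brownian bridge law. This law does not involve $z$, and it shifts upward with $H_b$. So $\mathbb E[f\mid\mathcal F_a,H_b,z]$ is feasible for $b$, with the same value. This proves the first claim.

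For the second, let $f$ be optimal for $b$. By (5) it is nonincreasing in $\tau z+N$, and
$$\frac{\sqrt{J(a,b)/\alpha}}{\tau}=\frac{\langle f,Z_a\rangle}{\tau}-\langle f,N\rangle. \tag{8}$$
Take $0<\tau'<\tau$. Let $f'$ be the nonincreasing function of $\tau'z+N$ that has the same law as $f$ given $\mathcal F_a$. With $D=f'-f$, the rearrangement inequality gives
$$\langle D,\tau'z+N\rangle\le0\le\langle D,\tau z+N\rangle .$$
Equality in either forces $D=0$, because $\tau z+N$ and $\tau'z+N$ are conditionally atomless.

It follows that $\langle D,Z_a\rangle=(1+a)\langle D,z\rangle\ge0$ and $\langle D,N\rangle\le0$. So $f'$ is feasible for $a+\tau'^2$. The right side of (8) strictly increases when $(f,\tau)$ is replaced by $(f',\tau')$, unless $\langle f,Z_a\rangle=0$ and $f=f'$.

In that case, condition on $\mathcal F_a$ and compare two values of $z$. The monotone function defining $f$ is then periodic, hence constant. By (8), $J(a,b)=0$, which contradicts Lemma B.1.

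Finally, let $a=a_\star$ and $\mathcal U=\operatorname{span}(S_a)$. A feasible $f$ satisfies
$$0\le\langle f,Z_a\rangle=(1+a)\,\mathbb E\operatorname{Cov}\big(f,\mathbb E[z\mid\mathcal F_b]\ \big|\ \mathcal F_a\big).$$
The first variable in the covariance is nonincreasing in $H_b$, and the second is strictly increasing. So $f$ is $\mathcal F_a$-measurable, and $\langle f,Z_b\rangle=\langle f,S_a\rangle=0$. ∎

The two monotonicity properties make $J(a,\cdot)$ continuous. Together with the bounds in Lemma B.1, they prove the assertions about $\Psi$ in Theorem 2.1. They also show that, for $a<a_\star$,
$$J(a,b)-(b-a)\ \text{ has the sign of }\ \Psi(a)-b. \tag{9}$$

**Lemma B.3.** *The map $\Psi$ is nondecreasing.*

*Proof.* It suffices to show $\Psi(a')\ge b$ when $a<a'<b=\Psi(a)$. Put $\tau=\sqrt{b-a}$ and $\tau'=\sqrt{a'-a}$, and fix a memory $\mathcal U$ at level $a$. Let $N,N'$ be jointly Gaussian standard variables with correlation $\rho$, independent of $(z,\mathcal F_a)$.

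Let $f$ be the maximizer in (6) for $(a,b)$, evaluated at $\tau z+N$. Let $f'$ be $\vartheta$ times the maximizer for $(a,a')$, evaluated at $\tau'z+N'$, plus $\sqrt{1-\vartheta^2}$ times fresh noise. Here $\vartheta=\tau'/\sqrt{J(a,a')}$, which is less than $1$ by (9). Both $f$ and $f'$ are unit vectors orthogonal to $\mathcal U$, and
$$\sqrt\alpha\langle f,Z_a-\tau N\rangle=\tau,\qquad \sqrt\alpha\langle f',Z_a-\tau'N'\rangle=\tau',\qquad \sqrt\alpha\langle f,N\rangle\ge-1 .$$

The map $\rho\mapsto\langle f,f'\rangle$ is continuous from $[-1,1]$ to $[-\vartheta,\vartheta]$. Choose $\rho$ to be a fixed point. Put $\bar\rho=\sqrt{1-\rho^2}$ and
$$N''=\frac{N-\rho N'}{\bar\rho},\qquad \tau''=\frac{\tau-\rho\tau'}{\bar\rho}>0,\qquad f''=\frac{f-\rho f'}{\bar\rho}.$$
The variables $N'$ and $N''$ are independent. Realize them as the normalized increments of $B$ on $[a,a']$ and $[a',b']$, where $b'=a'+\tau''^2$. Since $\tau=\rho\tau'+\bar\rho\tau''$, Cauchy–Schwarz gives $b'\ge b$.

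The space $\mathcal U\oplus\mathbb Rf'$ is a memory at level $a'$, and $f''$ is a unit vector orthogonal to it. Also $f''\in\mathcal C_{a',b'}$, because
$$\tau z+N=\rho(\tau'z+N')+\bar\rho(\tau''z+N'').$$
We have $\mathbb E[\tau'N'+\tau''N''\mid N]=\tau N$. Therefore $\sqrt\alpha\langle f,Z_{b'}\rangle=\tau$, and so $\sqrt\alpha\langle f'',Z_{b'}\rangle=\tau''$.

Finally, $\mathbb E[N''\mid N]=\bar\rho N$ gives $\langle f'',N''\rangle=\langle f,N\rangle$. Hence
$$\sqrt\alpha\langle f'',Z_{a'}\rangle=\tau''\big(1+\sqrt\alpha\langle f,N\rangle\big)\ge0 .$$
By (6), $J(a',b')\ge b'-a'$. By (9), $\Psi(a')\ge b'\ge b$. ∎

Call a variable $\phi(y,H_a,H_b)$ *regular* if it is bounded, depends on $y$ through a finite partition, is smooth and Lipschitz in $(H_a,H_b)$, and satisfies $-1\le\partial_{H_b}\phi\le0$.

**Lemma B.4.** *The projection $\Pi_{a,b}\psi_\nu$ is an $L^2$ limit of regular variables. The map $\Psi$ is lower semicontinuous on $(0,a_\star)$.*

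*Proof.* Given $\mathcal F_a$, the projection is the decreasing regression of
$$\psi(h)=\big(1+b+\nu(1+a)\big)\mathbb E[z\mid y,H_b=h]-h-\nu H_a$$
under the conditional law of $H_b$. It thus depends only on $(y,H_a,H_b)$.

On the quantile scale, this regression is the derivative of the least concave majorant of the integral of $\psi$. So it is continuous, agrees with $\psi$ on a closed set, and is constant on each complementary interval. Since $\psi'\ge-1$, its slopes lie in $[-1,0]$. Truncation, mollification and averaging over fine partitions of $y$ preserve this property. They converge by dominated convergence, which proves the first claim.

Consequently $\|\Pi_{a,b}\psi_\nu\|^2=\sup_\phi\{2\langle\phi,\psi_\nu\rangle-\|\phi\|^2\}$, with $\phi$ regular. This is a supremum of continuous functions of $(a,\nu)$. By (7), $\nu$ can be restricted to a compact set, locally uniformly in $a<a_\star$. So $J(\cdot,b)$ is lower semicontinuous, and (9) gives the second claim. ∎

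**Proof of Corollary 2.2.** Let $a<a_\star$ and $g=S_{a_\star}-P_{\mathcal U}Z_a$. Then $\alpha\|g\|^2=a_\star-a$, and $\langle f,Z_{a_\star}\rangle=\langle f,g\rangle$ for every $f$ feasible in (6) with $b=a_\star$. So $\Psi(a)=a_\star$ exactly when $g/\|g\|$ is feasible. This means that $S_{a_\star}$ is nonincreasing in $H_{a_\star}$ and that $\alpha\langle S_{a_\star},Z_a\rangle-a\ge0$.

Since $\mathbb E[B_a\mid B_{a_\star}]=(a/a_\star)B_{a_\star}$, the last expression is affine in $a$. It vanishes at $a_\star$ and equals $\alpha\mathbb E[zS_{a_\star}]$ at $0$. The criterion therefore does not depend on $a$, which proves the dichotomy. Convergence follows from $a_{t+1}\ge\alpha I(a_t)$. ∎

## Appendix C. Comparison with independent samples

Call the event $\langle\hat w,\beta\rangle^2>a_T/(1+a_T)+\epsilon$ a *success*. Suppose, contrary to Theorem 2.1(i), that its probability is bounded below along a subsequence.

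### C.1 Reductions

**Smooth objectives.** Call $(L,R)$ smooth if both functions are $C^2$, with Hessians between positive multiples of the identity. For $\theta=(w,u)\in\mathbb R^{d+n}$, put
$$\Gamma(\theta)=(\nabla R(w),\nabla L^*(u)),\qquad \mathsf A(X)=\begin{pmatrix}0&X^\top\\-X&0\end{pmatrix},$$
where $L^*$ is the convex conjugate. The map $\theta\mapsto\Gamma(\theta)+\mathsf A(X)\theta$ is a strongly monotone $C^1$ diffeomorphism, and its zero solves (2).

We may assume that each stage uses a smooth pair and solves
$$\Gamma_t(\theta_t)+\mathsf A(X)\theta_t=\eta_t, \tag{10}$$
where the $\eta_t$ are independent Gaussian vectors with densities $\pi_t$. To see this, fix $n$. We approximate the original history in probability, one stage at a time.

1. Add a vanishing ridge term, and then pass to Moreau envelopes. This approximates $w_t$ by solutions with $L_t$ finite and $R_t$ finite and strongly convex.
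2. At such pairs the solution is continuous under locally uniform convergence of convex functions. Smooth pairs are dense for this convergence.
3. Approximate the rule choosing the pair by one with finitely many smooth values, whose cells are continuity sets for the law of the original history. With probability close to one, it makes the same choice on a sufficiently good approximation of that history.
4. Take $\eta_t$ of very small variance.

The output is treated as in step 3. No estimate below depends on the Hessian bounds or on $\pi_t$.

**Subspaces.** Let $U_t=\operatorname{span}(u_s)_{s\le t}$ and $W_t=\operatorname{span}(w_s,X^\top u_s)_{s\le t}$. By (10), $(X,\theta_1,\dots,\theta_T)$ has a density. So almost surely these spaces have dimensions $t$ and $2t$.

For some $c_0>0$, we have $1-|P_{W_T}\beta|^2\ge c_0$ with probability tending to one. Indeed, compare the data with a standard Gaussian matrix and independent labels. By (A2), the likelihood ratio $\prod_i\Lambda(z_i,y_i)$ is at most $e^{Cn}$ with probability tending to one. Under the comparison law, $W_T$ is independent of $\beta$, so the opposite inequality has probability at most $(Cc_0)^{d/3}$.

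**Smooth data.** Take $\epsilon_n=n^{-K}$ with $K\ge20$ large, and put $\bar\beta=\sqrt{1-\epsilon_n^2}\,\beta$. By (A3), at a cost $o(1)$ in total variation, we may assume
$$x_i\mid(\beta,z_i,y_i)\sim\mathcal N(z_i\bar\beta,\ I-\bar\beta\bar\beta^\top). \tag{11}$$
Write $\mathbf z=(z_i)_{i\le n}$. The following event has probability tending to one:
$$\|X\|_{\rm op}\le n,\quad|\mathbf z|\le n,\quad|\mathbf z-X\bar\beta|\le n\epsilon_n,\quad 1-|P_{W_T}\beta|^2\ge c_0. \tag{12}$$

### C.2 Exposing the matrix

Apply Gram–Schmidt to $u_1,u_2,\dots$ to obtain $f_1,f_2,\dots$. Apply it to $w_1,X^\top f_1,w_2,X^\top f_2,\dots$ to obtain $e_1,e_2,\dots$.

Let $M_t=XP_{W_t}$. Since $X^\top U_{t-1}\subset W_{t-1}$, the matrix $X'=X-M_{t-1}$ is supported on $U_{t-1}^\perp\times W_{t-1}^\perp$. At stage $t$ we expose first one row and one column of $X'$, and then one more column:
$$G_t=X'-P_{f_t}^\perp X'P_{e_{2t-1}}^\perp,\qquad \zeta_{2t}=P_{U_t}^\perp Xe_{2t}.$$
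Then
$$M_t=M_{t-1}+G_t+\zeta_{2t}e_{2t}^\top,\qquad\mathsf A(X)\theta_t=\mathsf A(M_{t-1}+G_t)\theta_t. \tag{13}$$

Given $X$, the labels and the seed, the density of $(\theta_1,\dots,\theta_T)$ is
$$\prod_t\pi_t\big(\Gamma_t(\theta_t)+\mathsf A(X)\theta_t\big)\,D_t,\qquad D_t=\det\big(\nabla\Gamma_t(\theta_t)+\mathsf A(X)\big). \tag{14}$$
We integrate (14) against the Gaussian law (11), holding the $\theta_t$ fixed. Only the determinants depend on the unexposed part of $X$.

Let $\Xi_t=\nabla\Gamma_t(\theta_t)+\mathsf A(M_{t-1}+G_t)$. Its symmetric part is positive definite, so its principal minors are positive. Let $P_1$ and $P_2$ project onto $(W_{t-1}+\mathbb Re_{2t-1})^\perp$ and $U_t^\perp$. In adapted orthonormal bases, let $\Xi_{t,k}$ be the sum of the principal minors obtained by deleting $k$ indices from the range of each projection. Here $k<d$.

**Lemma C.1.** *In this Gaussian integral,*
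$$\mathbb E\Big[1_{\|X\|_{\rm op}\le n}\prod_tD_t\ \Big|\ \text{all exposed variables}\Big]\le n^C\prod_t\sum_kk!\,\Xi_{t,k}.$$

*Proof.* Distinct minors of a standard Gaussian matrix are orthogonal in $L^2$. The square of a $k\times k$ minor is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. It has mean $k!$ and $L^T$ norm at most $(k+T)^Tk!$.

Let $\tilde G$ be a standard Gaussian matrix on the block left unexposed by $G_t$. Expanding the determinant and using orthogonality gives
$$\mathbb E\det\big(\Xi_t+\mathsf A(\tilde G)\big)=\sum_kk!\,\Xi_{t,k}.$$
By Cauchy–Binet, $D_t$ is a nonnegative combination of squared minors $\mathfrak m(X)^2$, taken in eigenbases of the two blocks of $\nabla\Gamma_t$. By the inequalities of Hölder and Minkowski, it suffices to show, conditionally on the exposed variables, that
$$\big\|1_{\|X\|_{\rm op}\le n}\,\mathfrak m(X)\big\|_{L^{2T}}\le n^C\big\|\mathfrak m(M_{t-1}+G_t+\tilde G)\big\|. \tag{15}$$

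Suppose $\mathfrak m$ has size $k$. Inside the two subspaces defining it, choose subspaces of dimension $(k-2T-1)_+$ orthogonal to $U_T$ and to $W_T+\mathbb R\beta$, respectively. The resulting block $Y$ is standard Gaussian on both sides of (15). Let $Y'$ denote the other coordinates left unexposed by $G_t$.

The border around $Y$ has bounded width. Laplace expansion therefore gives $\mathfrak m=\sum_jc_j(Y')\mathfrak m_j(Y)$, with at most $n^C$ distinct minors $\mathfrak m_j$ and polynomials $c_j$ of bounded degree. Expanding in Hermite polynomials shows that $|c_j(Y')|\le n^C\|c_j\|$ when the coordinates of $Y'$ are bounded by $n$. Here $\|c_j\|$ is the standard Gaussian $L^2$ norm.

The left side of (15) is thus at most $n^C\sum_j\|c_j\|\|\mathfrak m_j\|$. The norm on the right equals $(\sum_j\|c_j\|^2\|\mathfrak m_j\|^2)^{1/2}$. This proves (15). ∎

### C.3 A change of variables

Fix a stage and its past $U,W,M,\Gamma$. Write $P_W^\perp w=\rho e$ and $P_U^\perp u=\sigma f$, with $\rho,\sigma>0$ and $e,f$ unit vectors. For $p,q\in\mathbb R$, define
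$$\zeta=Ge+pf,\qquad\xi=G^\top f-qe,\qquad c=q-p-f^\top Ge. \tag{16}$$
At fixed $\theta$, the map $(G,p,q)\mapsto(\zeta,\xi,c)\in U^\perp\times W^\perp\times\mathbb R$ is linear and preserves volume. Its inverse is
$$G=\zeta e^\top+f\xi^\top+cfe^\top,\qquad p=-\langle\xi,e\rangle-c,\qquad q=\langle\zeta,f\rangle+c. \tag{17}$$
Call $\theta$ *admissible* for $(\zeta,\xi,c,\eta)$ if (17) gives $p,q>0$ and $\Gamma(\theta)+\mathsf A(M+G)\theta=\eta$.

**Lemma C.2.** *(a) There is at most one admissible point.*

*(b) If $\theta$ and $\theta'$ are admissible for $(\zeta,\xi,c,\eta)$ and $(\zeta',\xi,c,\eta)$, then $\langle f,\zeta-\zeta'\rangle$ and $\langle f',\zeta'-\zeta\rangle$ are not both negative.*

*(c) At fixed $(\zeta,\xi,c)$, where $p,q>0$, the Jacobian determinant of $\theta\mapsto\eta$ is at least $\sum_k(pq)^k\,\Xi_{t,k}$.*

*Proof.* By skew-symmetry of $\mathsf A$,
$$\langle\Gamma(\theta)-\Gamma(\theta'),\theta-\theta'\rangle=u^\top(G-G')w'+u'^\top(G'-G)w .$$
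Since $q,p'>0$,
$$f^\top Ge'=\langle\xi+qe,e'\rangle\le\langle\xi,e'\rangle+\langle\zeta,f\rangle+c,$$
$$f^\top G'e'=\langle f,\zeta'-p'f'\rangle\ge\langle\xi,e'\rangle+\langle\zeta',f\rangle+c .$$
Together with the symmetric inequalities, this gives
$$\langle\Gamma(\theta)-\Gamma(\theta'),\theta-\theta'\rangle\le\sigma\rho'\langle f,\zeta-\zeta'\rangle+\sigma'\rho\langle f',\zeta'-\zeta\rangle .$$
Strict monotonicity of $\Gamma$ proves (a) and (b).

For (c), note that $\mathsf A(G)\theta=(\nabla_w\Phi,-\nabla_u\Phi)$ with $\Phi=\rho\langle u,\zeta\rangle+\sigma\langle w,\xi\rangle+c\rho\sigma$. Differentiating once more, the Jacobian matrix is
$$\Xi_t+\operatorname{diag}\Big(\frac{q\sigma}\rho P_1,\ \frac{p\rho}\sigma P_2\Big).$$
Expand its determinant in principal minors of $\Xi_t$. All terms are nonnegative. Keep those with equally many indices from $P_1$ and $P_2$. ∎

### C.4 The reference model

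Fix integers $\mu_1,\dots,\mu_T$ and nonzero reals $\mathsf m_1,\dots,\mathsf m_{2T}$. Put $\mathsf V_j=1-\sum_{l\le j}\mathsf m_l^2$ and $s_j=1/\mathsf V_j-1$, and assume $\mathsf V_{2T}\ge c_0/2$.

Draw $\beta$, the seed and the $\eta_t$ as before. Independently draw $n$ copies of $(z,y,B)$, giving vectors $\mathbf H_a,\mathbf Z_a\in\mathbb R^n$. Define
$$\zeta_j^\circ=\big(\mathsf V_j\mathbf H_{s_j}-\mathsf V_{j-1}\mathbf H_{s_{j-1}}\big)/\mathsf m_j .$$
Then $\mathbf z-\sum_{l\le j}\mathsf m_l\zeta^\circ_l=\mathsf V_j\mathbf Z_{s_j}$. Given $\mathbf z$ and the past,
$$\zeta_j^\circ\sim\mathcal N\big(\mathsf m_j\mathbf Z_{s_{j-1}},\ (\mathsf V_j/\mathsf V_{j-1})I\big). \tag{18}$$

We now run the procedure without a data matrix. At stage $t$:

1. Choose $\Gamma_t$ using $M_{t-1}w_s$ in place of $Xw_s$.
2. Let $\hat\beta_t$ be the unit vector along $P^\perp_{W_{t-1}}\beta$. Draw $\xi_t\sim\mathcal N(\mu_t\hat\beta_t,P^\perp_{W_{t-1}})$, and draw $c_t$ uniformly from $[-n^2,n^2]$. Put $\zeta_{2t-1}=P_{U_{t-1}}^\perp\zeta^\circ_{2t-1}$.
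3. Let $\theta_t$ be the admissible point for $(\zeta_{2t-1},\xi_t,c_t,\eta_t)$. It determines $e_{2t-1},f_t,G_t,p_t,q_t$.
4. Let $e_{2t}$ be the unit vector along $P_{e_{2t-1}}^\perp\xi_t$. Put $\zeta_{2t}=P^\perp_{U_t}\zeta^\circ_{2t}$, and define $M_t$ by (13).

The run aborts if a step is undefined. Call this law $Q$. Within stage $t$, abbreviate $V=\mathsf V_{2t-2}$, $m=\mathsf m_{2t-1}/\sqrt V$ and $e=e_{2t-1}$, and drop the index $t$.

**Proposition C.3.** *For some parameters $(\mathsf m,\mu)$ depending on $n$, the following event $\mathcal A$ has $Q(\mathcal A)\ge n^{-C}$. The run is completed and is a success, $|\langle e_j,\beta\rangle-\mathsf m_j|\le n^{-3}$ for all $j$, and at every stage*
$$\langle\xi,\hat\beta\rangle=\mu+O(1),\qquad\langle e,\xi\rangle=m\mu-p+O(1),\qquad pq\le d+1, \tag{19}$$
$$\sqrt V\langle f,\mathbf Z_{s_{2t-2}}\rangle=\mu+mq+O(1),\qquad\sqrt V\langle f,\mathbf Z_{s_{2t-1}}\rangle=\mu+O(1). \tag{20}$$

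*Proof.* Use (14) to write the probability that success and (12) both occur. Apply Lemma C.1, keeping those consequences of (12) that involve only $\beta$, $\mathbf z$ and exposed variables. We bound the resulting integrand stage by stage.

*Gaussian factors.* For now, give the parameters their exact values $\mathsf m_j=\langle e_j,\bar\beta\rangle$. Put
$$\kappa^2=1-m^2,\qquad z'=P_U^\perp(\mathbf z-XP_W\bar\beta)/\sqrt V .$$
By Gaussian conditioning, $Ge\sim\mathcal N(mz',\kappa^2I)$ on $U^\perp$. Given $Ge$, the vector $P_e^\perp G^\top f$ is standard Gaussian except in the direction $P_e^\perp\hat\beta$. In that direction its variance is at least $\epsilon_n^2$.

So the conditional density of $G$ is at most $C\epsilon_n^{-1}\kappa^{-\dim U^\perp}(2\pi)^{-(\dim U^\perp+\dim W^\perp)/2}e^{-E/2}$, where
$$E=\kappa^{-2}|Ge-mz'|^2+\big|P^\perp_{\operatorname{span}(e,\hat\beta)}G^\top f\big|^2 .$$

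*Determinants.* Put $\gamma=\langle f,Ge-mz'\rangle/\kappa$, which is $O(n)$, and
$$\mathcal R=\{p,q>0:\ pq\le d+1,\ |\gamma+p/\kappa-\kappa q|\le1\}.$$
Change variables to $(pq,\ \kappa q-p/\kappa)$. The Jacobian is $\kappa q+p/\kappa=O(n)$. For $k<d$, Markov's inequality gives $\int_0^{d+1}e^{-x}x^k\,dx\ge k!/(d+1)$. Hence
$$\sum_kk!\,\Xi_{t,k}\le n^C\int_{\mathcal R}e^{-pq}\sum_k(pq)^k\,\Xi_{t,k}\ dp\,dq. \tag{21}$$

*Completing the square.* Let $\bar e$ be the unit vector along $P_{\hat\beta}^\perp e$. By (12), up to errors $O(n^{-10})$,
$$\langle G^\top f,\hat\beta\rangle=\langle f,z'\rangle,\qquad\bar e=(e-m\hat\beta)/\kappa,\qquad\langle G^\top f,\bar e\rangle=\gamma .$$
Define $\zeta=\zeta_{2t-1}$ and $\xi$ by (16). Then, up to errors $O(n^{-5})$,
$$\langle\xi,\hat\beta\rangle=\langle f,z'\rangle-mq,\quad\langle\xi,\bar e\rangle=\gamma-\kappa q,\quad\langle f,\zeta-mz'\rangle=\kappa\gamma+p. \tag{22}$$
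It follows that
$$\kappa^{-2}|\zeta-mz'|^2+|P_{\hat\beta}^\perp\xi|^2=E+2pq+(\gamma+p/\kappa-\kappa q)^2+o(1).$$
Let $\mu$ be the integer nearest to $\langle\xi,\hat\beta\rangle$. On $\mathcal R$, the density of $G$ times $e^{-pq}$ is therefore at most $n^C$ times the density of $\mathcal N(mz',\kappa^2I)\otimes\mathcal N(\mu\hat\beta,I)$ at $(\zeta,\xi)$.

For $l\le2t-2$ we have $P_U^\perp Xe_l=P_U^\perp\zeta_l$. So the first factor is the projection of the law (18) onto $U^\perp$. By the same Gaussian conditioning, $\zeta_{2t}$ has exactly the projection of the law (18) onto $U_t^\perp$.

*Rounding.* Round each $\mathsf m_j$ to an odd multiple of $n^{-4}$. All vectors involved have norm $O(n)$, and all the variances in (18) are bounded below. So the densities change by bounded factors. There are at most $n^C$ possible values of $(\mathsf m,\mu)$.

For each value, change variables at every stage, first by (16) and then from $\theta$ to $\eta$. By Lemma C.2 the second map is injective, and its Jacobian absorbs the sum in (21). Also $|c|=O(n)$. The integral is thus at most $n^C$ times a probability under $Q$.

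On the domain of integration, (22) and the definition of $\mathcal R$ give (19) and (20). For (20), use that under $Q$,
$$z'=\sqrt V\,P_U^\perp\mathbf Z_{s_{2t-2}},\qquad (z'-m\zeta)/\kappa^2=\sqrt V\,P_U^\perp\mathbf Z_{s_{2t-1}}.$$
Finally, choose the parameters with the largest contribution. ∎

## Appendix D. Proof of Theorem 2.1

### D.1 The bound for all procedures

We derive a contradiction from Proposition C.3. Pass to a subsequence along which $\mathsf m$ converges, and write
$$s_{2t-1}\to\tilde b_t,\qquad s_{2t}\to b_t,\qquad b_{t-1}\le\tilde b_t\le b_t,\qquad b_0=0 .$$
Call an event *overwhelming* if its complement has $Q$-probability $O(n^{-K})$ for every $K$. We use only countably many such events. Since $Q(\mathcal A)\ge n^{-C}$, we can choose one outcome in $\mathcal A$ for each $n$ so that each of these events eventually holds. All limits below are taken along these outcomes.

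**Step 1: the direction $\beta$.** Condition on all variables up to stage $t$ except $\beta$. The density of $\beta$ is proportional to $\exp\sum_{s\le t}\mu_s\langle\xi_s,\hat\beta_s\rangle$. It is invariant under rotations that fix $W_{t-1}+\mathbb R\xi_t$ pointwise.

Overwhelmingly, then, the part of $\beta$ orthogonal to this space has inner product $o(1)$ with $e_{2t-1}$ and $e_{2t}$. For $t=T$ the same holds with $\hat w$. So $|\langle\hat w,\beta\rangle|\le|P_{W_T}\beta|+o(1)$, and success implies $b_T>a_T$. Moreover,
$$P_{W_t}\hat\beta=\frac{\langle\xi,\hat\beta\rangle}{|\xi|^2}\,\xi+o(1),\qquad|\xi|^2=(1+o(1))(d+\mu^2).$$
Taking norms gives $\mathsf V_{2t}/V=d/(d+\mu^2)+o(1)$, so $\mu=O(\sqrt d)$. Next take the inner product with $e$ and use (19). We obtain
$$\frac{\mu^2}{dV}\to b_t-b_{t-1},\qquad md=-\mu p+o(d). \tag{23}$$
Suppose $\tilde b_t>b_{t-1}$. Then $m$ has a nonzero limit. Since $p>0$ and $pq\le d+1$, the numbers $m$ and $\mu$ have opposite signs, and $|m|q\le|\mu|+o(\sqrt d)$.

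**Step 2: weak limits.** For a variable $\phi(z,y,B)$ with all moments finite, let $\boldsymbol\phi\in\mathbb R^n$ list its $n$ copies. Overwhelmingly, $|\boldsymbol\phi|^2/n=\|\phi\|^2+o(1)$. A diagonal argument gives $\bar f_t\in L^2$ such that
$$\operatorname{sign}(\mu_t)\,\langle f_t,\boldsymbol\phi\rangle/\sqrt n\to\langle\bar f_t,\phi\rangle$$
on a countable dense family of $\phi$, with $\operatorname{sign}0=1$. The limit also holds along any countably many prescribed sequences $\phi_n\to\phi$ with uniformly bounded moments.

Since the $f_t$ are orthonormal,
$$\Big\|\sum_t\lambda_t\bar f_t\Big\|\le|\lambda|\qquad(\lambda\in\mathbb R^T). \tag{24}$$
By (20) and Step 1,
$$\sqrt\alpha\,\langle\bar f_t,Z_{\tilde b_t}\rangle=\sqrt{b_t-b_{t-1}},\qquad\langle\bar f_t,Z_{b_{t-1}}\rangle\ge0. \tag{25}$$
When $\tilde b_t=b_{t-1}$, the second relation follows from the first.

The vector $f_t$ depends on the samples only through their labels and $(\mathbf H_s)_{s\le s_{2t-1}}$. Let $b'>\tilde b_t$, and let $\phi$ be bounded with $\mathbb E[\phi\mid\mathcal F_{b'}]=0$. Hoeffding's inequality gives $\langle\bar f_t,\phi\rangle=0$. By continuity of the filtration, $\bar f_t$ is $\mathcal F_{\tilde b_t}$-measurable.

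**Step 3: monotonicity.** Suppose $a:=b_{t-1}<\tilde b_t$. Put $\Delta=H_{\tilde b_t}-H_a$ and $\check f=\mathbb E[\bar f_t\mid\mathcal F_a,\Delta]$. We show that $\check f\in\mathcal C_{a,\tilde b_t}$.

Let $\varrho>0$ be the density of $\Delta$ given $\mathcal F_a$. Let $\Delta_n$ and $\varrho_n$ be the corresponding objects for the times $s_{2t-2}$ and $s_{2t-1}$. Then $\varrho_n\to\varrho$ locally uniformly, in probability. Fix a rational $h>0$ and a rational interval $A$ of length less than $h$. Fix an event $F\in\mathcal F_{a'}$ with $a'<a$, or with $a'=0$ if $a=0$.

Resample the increments independently across samples, as follows. If $F$ holds and $\Delta_n\in\{x,x+h\}$ for some $x\in A$, redraw $\Delta_n$ from this pair with weights proportional to $\varrho_n$. Otherwise leave it unchanged.

The original and new vectors $\boldsymbol\Delta,\boldsymbol\Delta'$ are conditionally i.i.d. given the past, the pairs and the unchanged entries. Let $\bar{\boldsymbol\Delta}$ be their conditional mean. Run stage $t$ with each of them, using the same $\xi_t,c_t,\eta_t$. Let $v,v'$ be the resulting vectors $\operatorname{sign}(m)f_t$.

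Let $\mathcal B$ be the event that $v$ exists and $\langle v,\boldsymbol\Delta-\bar{\boldsymbol\Delta}\rangle<-\epsilon'\sqrt n$. Define $\mathcal B'$ symmetrically. On $\mathcal B\cap\mathcal B'$, Lemma C.2(b) forces
$$\langle v,\boldsymbol\Delta'-\bar{\boldsymbol\Delta}\rangle<-\epsilon'\sqrt n\quad\text{or}\quad\langle v',\boldsymbol\Delta-\bar{\boldsymbol\Delta}\rangle<-\epsilon'\sqrt n .$$
In each inner product, the two vectors are conditionally independent. By the inequalities of Jensen and Hoeffding,
$$Q(\mathcal B)^2\le Q(\mathcal B\cap\mathcal B')\le2e^{-2\epsilon'^2n/h^2}.$$
So the complement of $\mathcal B$ is overwhelming, for every $\epsilon'>0$.

The entries of $\boldsymbol\Delta-\bar{\boldsymbol\Delta}$ are copies of a bounded variable that converges in $L^2$. Pass to the limit, and recall that $m$ and $\mu$ have opposite signs:
$$\mathbb E\Big[1_F\int_A\frac{\varrho(x)\varrho(x+h)}{\varrho(x)+\varrho(x+h)}\big(\check f(x+h)-\check f(x)\big)\,dx\Big]\le0 .$$
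Let $h$, $A$ and $F$ vary, with $F$ in a countable algebra generating $\mathcal F_a$. It follows that $\check f$ has a nonincreasing version.

**Step 4: induction.** Assume $a:=b_{t-1}\le a_{t-1}$. We show $b_t\le a_t$, and we may suppose $\tau^2:=b_t-a>0$. Put
$$g=\sum_{s<t}\sqrt{b_s-b_{s-1}}\,\bar f_s\in L^2(\mathcal F_a).$$
By (25), $\sqrt\alpha\langle g,Z_a\rangle=a$.

Suppose first that $\tilde b_t>a$. For $\nu\ge0$, the variable $\phi=(1+\nu)g+\tau\check f$ belongs to $\mathcal C_{a,\tilde b_t}$. By (24) and (25),
$$\|\phi\|^2\le(1+\nu)^2a+\tau^2\le\sqrt\alpha\,\langle\phi,Z_{\tilde b_t}+\nu Z_a\rangle .$$
Hence $J(a,\tilde b_t)\ge\tau^2$. Lemma B.2 gives $a<a_\star$ and $J(a,b_t)\ge b_t-a$. By (9), $b_t\le\Psi(a)$.

If $\tilde b_t=a$, the same computation with $\phi=g+\tau\bar f_t\in L^2(\mathcal F_a)$ gives $b_t\le\alpha I(a)\le\Psi(a)$.

In both cases, Lemma B.3 gives $b_t\le\Psi(a_{t-1})=a_t$. So $b_T\le a_T$, which contradicts Step 1. This proves (i). ∎

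### D.2 Construction of the losses

By Lemma B.4 and induction, there are $0=b_0<b_1<\dots<b_T$ with $b_t<\Psi(b_{t-1})$ and each $b_t$ arbitrarily close to $a_t$. (If $a_1=a_\star$, it suffices to take $b_1$ close to $a_1$.) Let $\tau_t=\sqrt{b_t-b_{t-1}}$, and let $N_t$ be the normalized increments of $B$.

**Step 1: scalar functions.** We construct orthonormal variables $f_1,\dots,f_T$. Each $f_t$ is a smooth Lipschitz function of $(H_{b_s},\varepsilon^{(s)})_{s\le t}$, where the $\varepsilon^{(s)}$ are independent standard Gaussians. It also depends on $y$ through a finite partition. We require
$$\sqrt\alpha\langle f_t,Z_{b_t}\rangle=\tau_t,\qquad-(1-c)\sqrt\alpha\le\partial_{N_t}f_t\le0,\qquad\sqrt\alpha\,\mathbb E\,\partial_{N_t}f_t>-1. \tag{26}$$

Given the earlier variables, their span $\mathcal U$ is a memory at level $a=b_{t-1}$. Put $b=b_t$ and $J=J(a,b)$. By (9), $J>\tau_t^2$.

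By (7), $\|f_\nu\|^2$ is strictly convex and coercive in $\nu$. Its derivative is $2\langle f_\nu,Z_a\rangle$. At the minimizer over $\nu\ge0$, we have $\nu\langle f_\nu,Z_a\rangle=0$, and hence $\alpha\langle f_\nu,Z_b\rangle=\alpha\|f_\nu\|^2=J$. For slightly larger $\nu$, we have $\langle f_\nu,Z_a\rangle>0$.

Fix such a $\nu$. Approximate $\Pi_{a,b}\psi_\nu$ by a regular $\phi$, and put $\tilde f=\phi-P_{\mathcal U}\phi$. Define
$$f_t=\vartheta\tilde f+\vartheta'\varepsilon^{(t)},\qquad\vartheta=\frac{\tau_t}{\sqrt\alpha\langle\tilde f,Z_b\rangle}.$$
Both $\vartheta^2\|\tilde f\|^2$ and $\vartheta\tau_t/\sqrt\alpha$ are close to $\tau_t^2/J<1$. The first fact lets us choose $\vartheta'$ so that $\|f_t\|=1$. The second gives the slope bound in (26). The last condition in (26) follows from $\langle f_t,Z_a\rangle>0$, (5), and Gaussian integration by parts.

**Step 2: approximate solutions.** By rotation invariance, take $\beta$ to be the first basis vector. Then $X=[\mathbf z,\sqrt d\,A]$, where $A$ has i.i.d. $\mathcal N(0,1/d)$ entries.

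Regard $f=(f_t)_{t\le T}$ as a function of $N\in\mathbb R^T$ and the side information $(z,y,\varepsilon)$. Put $K_{ts}=\sqrt\alpha\,\mathbb E\,\partial_{N_s}f_t$. Start from $F^0=0$ and an independent standard Gaussian $h^0\in\mathbb R^{(d-1)\times T}$. Applying $f$ row by row, iterate
$$N^j=Ah^{j-1}-F^{j-1}/\sqrt\alpha,\qquad F^j=f(N^j),\qquad h^j=A^\top F^j/\sqrt\alpha-h^{j-1}K^\top .$$

We use the state evolution theorem for matrix-valued AMP with Lipschitz nonlinearities [27, 28]. For finitely many iterations, it states that row averages of pseudo-Lipschitz functions converge in probability to their expectations under the following law. The rows $(N^j)_j$ and $(h^j)_j$ are centered Gaussian, the former independent of the side information, and
$$\mathbb E\,N^{j+1}(N^{l+1})^\top=\mathbb E\,h^j(h^l)^\top=\mathbb E\,f(N^j)f(N^l)^\top\qquad(j,l\ge1).$$
Since the $f_t$ are orthonormal, each $N^j$ and $h^j$ has covariance $I_T$.

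Under this law, we claim $\|N_t^{j+1}-N_t^j\|\to0$ as $j\to\infty$. By (26), $\varkappa^2:=\mathbb E(\partial_{N_t}f_t)^2<1$. Let $N,N'$ be jointly Gaussian standard vectors that agree in their first $t-1$ coordinates. Hermite expansion in the $t$-th coordinate gives
$$\|f_t(N)-f_t(N')\|\le\varkappa\|N_t-N_t'\| .$$
Assume the claim for the coordinates before $t$, and take subsequential limits of the covariance matrices. Then $\limsup_j\|N_t^{j+1}-N_t^j\|$ is at most $\varkappa$ times itself. This proves the claim by induction.

Write $\simeq$ for equality up to an error that vanishes in probability as $n\to\infty$ and then $j\to\infty$. Errors are measured by $|\cdot|$ in $\mathbb R^d$ and by $|\cdot|/\sqrt n$ in $\mathbb R^n$. With $v_t=(\tau_t,\ h^j_t/\sqrt d)\in\mathbb R^d$, the recursion gives
$$Xv_t\simeq\tau_t\mathbf z+N^j_t+\frac{F^j_t}{\sqrt\alpha},\qquad\frac{\sqrt\alpha}nX^\top F_t^j\simeq\sum_{s\le t}(I+K)_{ts}\,v_s .$$
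For the first coordinate of the second relation, use $z=Z_{b_t}+\sum_{s\le t}\tau_sN_s$ and (26).

The matrix $I+K$ is lower triangular with positive diagonal. So $w_t^\circ=\sum_{s\le t}\tau_sv_s$ satisfies
$$w_t^\circ\simeq\frac1nX^\top\sum_{s\le t}c_{ts}F^j_s,\qquad Xw^\circ_t\simeq\mathbf r_t, \tag{27}$$
for constants $c_{ts}$ with $c_{tt}>0$. Here $\mathbf r_t$ is obtained by evaluating, row by row,
$$r_t=H_{b_t}+\sum_{s\le t}\tau_sf_s/\sqrt\alpha .$$
Moreover, $\langle w_t^\circ,\beta\rangle=b_t$ and $|w^\circ_t|^2\to b_t^2+b_t$.

**Step 3: the losses.** By (26), $\partial r_t/\partial H_{b_t}\ge c$. At fixed $(y,\varepsilon)$, the triangular map $(H_{b_s})_{s\le t}\mapsto(r_s)_{s\le t}$ is therefore a bi-Lipschitz bijection. Using its inverse, define $\ell_t$ by
$$-\partial_{r_t}\ell_t(r_t;r_1,\dots,r_{t-1},y,\varepsilon)=\sum_{s\le t}c_{ts}f_s .$$
The right side is Lipschitz in $(r_1,\dots,r_t)$ and nonincreasing in $r_t$. So $\ell_t$ is convex in $r_t$.

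Suppose $w_s\simeq w_s^\circ$ for $s<t$. With probability tending to one, $\|X\|_{\rm op}\le C\sqrt n$. By (27), the gradient of the objective (1) at $w_t^\circ$ is then $\simeq0$. The objective is $1$-strongly convex, so $w_t\simeq w_t^\circ$.

Since $w_t$ does not depend on $j$, we conclude that $\cos\angle(w_t,\beta)\to\sqrt{b_t/(1+b_t)}$ in probability. This proves (ii). ∎

## Appendix E. Label noise and data pruning

**Proof of Theorem 3.1.** Constants here depend only on $\delta$. We show that for $a<a_\star$,
$$c\,\alpha\sqrt{1+a}\le\Psi(a)\le C\alpha\sqrt{1+a}. \tag{28}$$
Since $\alpha\ge1$, iterating (28) places $1+a_T$ between $(c\alpha)^{2-2^{1-T}}$ and $((C+1)\alpha)^{2-2^{1-T}}$. The theorem follows, because the sine of the optimal angle is $(1+a_T)^{-1/2}$.

Write $V_a=1/(1+a)$ and $\omega_a=V_aH_a$. Then $v=\omega_a/\sqrt{V_a}$ has law $\mathcal N(0,a)$. Let $\varphi_V$ be the $\mathcal N(0,V)$ density. We have
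$$\mathbb P(y\mid\omega_a)\in[\delta,1-\delta],\qquad\partial_{\omega_a}\mathbb P(y\mid\omega_a)=(1-2\delta)\,y\,\varphi_{V_a}(\omega_a).$$
By (4), $I(a)\ge c(1+a)\,\mathbb Ee^{-v^2}\ge c'\sqrt{1+a}$. Since $\Psi\ge\alpha I$, this is the lower bound in (28).

For the upper bound, let $b=\Psi(a)$ and $f=\Pi_{a,b}Z_b$. Taking $\nu=0$ in (3) gives $b\le\alpha\|f\|^2$.

Condition on $\omega_a$. Then $\omega_b=\omega_a+\sqrt{V_a-V_b}\,x$ with $x$ standard Gaussian, and $f=f_y(x)$ for two monotone functions $f_{\pm1}$. Put $\mathsf n^2=\mathbb E[f^2\mid\omega_a]$, so that $\mathbb E_xf_y(x)^2\le\mathsf n^2/\delta$.

By monotonicity, $|f_y|\ge|f_y(x)|$ on one of the two half-lines starting at $x$. That half-line has Gaussian measure at least $ce^{-2x^2/3}$. So $|f_y(x)|\le C\mathsf n\,e^{x^2/3}$, and
$$\mathbb E[fS_b\mid\omega_a]\le C\mathsf n\,\mathbb E_x\big[e^{x^2/3}\varphi_{V_b}(\omega_b)\big]=C\mathsf n\,\varphi_{V_a}(\omega_a)\,\mathbb E_N\,e^{(\sqrt{1-\rho^2}N-\rho v)^2/3}.$$
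Here $\rho^2=1-V_b/V_a$, and $N$ is standard Gaussian. The last exponent is at most $(N^2+v^2)/3$. The right side is therefore at most $C\mathsf n\sqrt{1+a}\,e^{-v^2/6}$.

Since $\|f\|^2=\langle f,S_b\rangle$, Cauchy–Schwarz gives
$$\|f\|^2\le C(1+a)\,\mathbb Ee^{-v^2/3}\le C'\sqrt{1+a}.$$
This proves (28). ∎

**Proof of Proposition 3.2.** Set $\sigma_t=C_1\sqrt{\sigma_{t-1}/\alpha}$, with $C_1=C_1(T,\delta)\ge1$. Then $\sigma_t\asymp\alpha^{-(1-2^{-t})}$. For large $\alpha$ and all $t\le T$, we have $\sigma_t\le1$ and $\alpha\sigma_t$ is large. We show by induction that $\langle w_t,\beta\rangle>0$ and $\sin\angle(w_t,\beta)\le\sigma_t$, with probability tending to one.

Write $\sigma=\sigma_{t-1}$ and $v=w_{t-1}/|w_{t-1}|$; for $t=1$, let $v$ be any unit vector. The number of kept samples is $k=(1+o(1))\sigma n/T$. They are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=I-(1-\sigma^2)vv^\top$. After whitening, they follow the original model with direction $\tilde\beta=\Sigma^{1/2}\beta/|\Sigma^{1/2}\beta|$.

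With probability tending to one, the whitened sample covariance is within $C\sqrt{d/k}$ of $I$. Likewise, the average of label times whitened sample is within $C\sqrt{d/k}$ of $c_\delta\tilde\beta$, where $c_\delta=(1-2\delta)\sqrt{2/\pi}$. Hence
$$w_t=\frac{c_\delta\,\beta}{|\Sigma^{1/2}\beta|}+\Sigma^{-1/2}\mathsf e,\qquad|\mathsf e|\le C\sqrt{\frac T{\alpha\sigma}} .$$
The induction hypothesis gives $|\Sigma^{1/2}\beta|\le\sqrt2\,\sigma$ and $\|P_\beta^\perp\Sigma^{-1/2}\|_{\rm op}\le2$. For large $\alpha$, therefore, $\langle w_t,\beta\rangle\ge c_\delta/(2\sigma)$ and $|P_\beta^\perp w_t|\le2|\mathsf e|$. So
$$\tan\angle(w_t,\beta)\le\frac{4\sigma|\mathsf e|}{c_\delta}\le\sigma_t,$$
provided $C_1$ is large enough. ∎
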